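\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}

\title{Resolving the Propensity Contradiction for Ordered-Probit Matrix
Factorization under Rating-Dependent Selection of Any Fixed Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the chance that a rating is reported depends on the rating itself,
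propensities are usually estimated from a \emph{missing-completely-at-random}
(MCAR) sample, the very data that debiasing was meant to avoid. We prove that
standard ordinal matrix factorization needs no such sample. Let the ratings
follow an ordered-probit model, or an ordered-logit model with at least three
levels, whose taste factors are independent, bounded, of dimension $r\ge2$, and
have bounded densities. Let the log-propensity of each level be, up to a common
sampling rate, a bounded matrix of \textbf{any fixed rank}, or a fixed ReLU network
of bounded latent embeddings. This mechanism may be much larger than the rating
model, and an adversary who knows the tastes may choose it. With about $d$
self-selected ratings per user, and at least as many users as items, least squares
recovers the rating distributions to squared error $O(\log d/d)$ on all but an
arbitrarily small fixed fraction of pairs. Known propensities cannot improve on
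$1/d$. For low-rank selection and $d$ at least logarithmic in the number of users,
a polynomial-time algorithm loses only further logarithms. The constants are not
explicit, and the mean squared error decays at a polynomial rate that necessarily
worsens with the selection rank. For binary logistic ratings and for unrounded
Gaussian ratings, we show that recovery without MCAR data is impossible.
\end{abstract}

\section{Introduction}
The ratings logged by a recommender system are \emph{missing not at random}
(MNAR). An earlier recommender decides what each user sees, and the user decides
what to rate, often according to how much she liked it \cite{marlin,schnabel}.
The first effect makes the observation probability depend on the user's tastes.
The second makes it depend on the realized rating, so that even a correctly
specified rating model is fitted to the wrong distribution.

\paragraph{Open Problem: Self-Selection without MCAR Data.}
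Inverse propensity weighting corrects both effects if the propensities are known.
The usual estimator of rating-dependent propensities, however, requires MCAR
ratings \cite{schnabel}. Saito and Nomura \cite{saito} named this circularity the
\emph{propensity contradiction} and proposed to minimize a bound that contains no
propensities. Their bound does not show that the bias disappears as data
accumulate.

Some assumption is unavoidable, because the log reveals only the product of a
rating probability and an observation probability. The guarantees that we know of
exclude dependence on the realized rating, use an observed instrument, or restrict
how that dependence varies across users and items (Section~\ref{sec:existing}).
Yet selection includes the output of a personalized recommender, and there is
little reason to expect it to be simpler than taste. We therefore ask whether
ratings can be learned from MNAR data when selection is a factor model of its own,
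different for each rating level, possibly much larger than the rating model, and
built from the same latent factors.

\paragraph{Contributions.}
We answer this question positively for the ordered-probit model \cite{paquet},
which is Gaussian matrix factorization followed by rounding to a rating scale. The
same holds for every link that passes a one-variable test that we call
\emph{rigidity}, including the ordered logit \cite{koren} with at least three
levels. All results assume random taste factors of dimension at least two
(Assumption~\ref{as:rating}) and bounded, piecewise polynomial log-propensities
(Assumption~\ref{as:selection}). Model sizes are arbitrary but fixed.
\begin{itemize}
\item We prove a \textbf{selection-independent error bound}: no low-rank change in
the log-propensities can hide a change in the rating model, except on a small
fraction of pairs (Theorem~\ref{thm:stable}).
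\item We deduce that MNAR data alone give the \textbf{known-propensity rate}, up
to a logarithm, on all but any fixed fraction of pairs (Theorem~\ref{thm:ls}). For
low-rank selection we also give a polynomial-time algorithm
(Theorem~\ref{thm:poly}).
\item We prove \textbf{limits}. The exceptional fraction is real, and the
conclusion fails for binary logistic and unrounded Gaussian ratings
(Proposition~\ref{prop:lower}).
\end{itemize}
Identification here comes from the functional form of the link, as in Heckman's
model without an exclusion restriction \cite{heckman}. The new difficulty is that
no covariates are observed. A competing explanation may give every user and item
new factors, with no regularity in how they relate to the true ones.

\section{Preliminaries}
There are $m$ users, $n\le m$ items, and $K\ge2$ rating levels. Given the latent
parameters below, the pairs $(R_{ui},O_{ui})$ of ratings and observation
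indicators are independent, with
\[
\Pr(R_{ui}=y)=F_{ui}(y),\qquad
\Pr(O_{ui}=1\mid R_{ui}=y)=P_{ui}(y)=p\,e^{B^y_{ui}}\le 1 .
\]
The sampling rate $p\le1$ is known, and $d:=pn\ge3$ is the order of the number of
ratings per user. The learner sees only the vectors $X_{ui}\in\{0,1\}^K$ given by
$X_{ui}(y)=\mathbf 1\{O_{ui}=1,R_{ui}=y\}$. Their means are $pQ_{ui}$, where
\[
Q_{ui}(y):=F_{ui}(y)\,e^{B^y_{ui}} .
\]
For a loss $\ell$ with values in $[0,1]$, the \emph{ideal loss} of a prediction
$\widehat R$ is
\[
\mathcal L_{ideal}(\widehat R):=\frac1{mn}\sum_{u,i}\sum_yF_{ui}(y)\,
\ell(y,\widehat R_{ui}).
\]
This is the expectation, over the ratings, of the ideal loss in \cite{saito}. We
write $|\cdot|$ for the Euclidean norm and
$\|Q\|^2=\frac1{mn}\sum_{u,i}|Q_{ui}|^2$, and we fix a number $M\ge1$.

\begin{assumption}[Ratings]\label{as:rating}
$F_{ui}(y)=f_y(A_{ui},\theta)$, where $A_{ui}=\mu+\ip{a_u}{b_i}$. The taste
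factors $a_u,b_i\in[-1,1]^r$, with $r\ge2$, are independent and have densities
bounded by $M$. The parameters $\mu\in[-M,M]$ and $\theta\in\Theta$ are unknown,
and $\Theta$ is a compact convex polytope. The known \emph{link} $(f_y)_{y\le K}$
is positive and real analytic on a neighborhood of $\R\times\Theta$. We put
$h_y:=\log f_y$.
\end{assumption}

The main examples are the \emph{ordered} links
\[
f_y(x,\theta)=G(\theta_y-x)-G(\theta_{y-1}-x),\qquad
-\infty=\theta_0<\theta_1=0<\theta_2<\dots<\theta_K=\infty ,
\]
whose finite gaps $\theta_y-\theta_{y-1}$ are unknown and lie in $[1/M,M]$. For
the ordered probit, $G$ is the standard normal distribution function $\Phi$. For
the ordered logit, $G(x)=1/(1+e^{-x})$.

\begin{assumption}[Selection]\label{as:selection}
$|B^y_{ui}-g_y(\bx_u,\bz_i,\bw)|\le\delta_0\le1$, where the embeddings
$\bx_u,\bz_i$ and weights $\bw$ are unknown points of $[-M,M]^s$. Each $g_y$ is a
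known continuous function that agrees at every point with one of finitely many
polynomials. The embeddings, the weights, and $B$ may be arbitrary measurable
functions of all the taste factors.
\end{assumption}

No relation between $s$ and $r$ is imposed. With $\delta_0=0$, the assumption
covers bounded matrices $B^1,\dots,B^K$ of any fixed rank and ReLU networks of any
fixed size. It also covers the product of such a mechanism with a softmax policy
over bounded factorization scores. A logistic output layer
$P=pe^{g}/(1+pe^{g})$ is covered with $\delta_0=O(p)$.

Throughout, $C,c>0$ denote constants that may change from line to line. They
depend only on $K,r,s,M,\Theta,f,g$ and on other quantities declared fixed. They
never depend on $m,n,p$ or on the unknown parameters.

\subsection{Existing Methods}\label{sec:existing}

\paragraph{Discrepancy Minimization and Balancing.}
The discrepancy of \cite{saito} and the weights of \cite{wang} compare the
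observed pairs with all pairs. They adjust for which pairs are observed. They do
not adjust for a change in the rating distribution of a given pair.

\paragraph{Selection through Latent Factors.}
Several methods let observation depend on latent factors or on expected ratings
\cite{ma,bhatt,agarwal,chen}. Their guarantees do not cover selection that shifts
the rating noise.

\paragraph{Selection through the Rating.}
Joint models of ratings and rating-dependent selection are fitted in
\cite{marlin,hernandez}, without identification guarantees. Guarantees are known
when instrumental covariates are available \cite{jin}. They are also known for
$P_{ui}(y)=e_{ui}\pi(y)$, with one function $\pi$ shared by all pairs, in which
case the natural parameter of an exponential family is recovered up to a shift
\cite{li,azhang}. That model allows arbitrary $e_{ui}$, so ours does not contain
it. It cannot express that the preference for reporting high ratings differs
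between users or items.

\section{Proposed Framework and Algorithm}

\subsection{Theoretical Bound}
A polynomial of a low-rank matrix, taken entrywise, again has bounded rank.
Selection can therefore absorb any polynomial change in the functions $h_y$.
Conditions (R2) and (R3) below say that the link admits no such change, either
finitely or to first order.

\begin{definition}[Rigid link]
A link is \emph{rigid} if the following hold for all $\theta,\theta'\in\Theta$,
all vectors $\vartheta$, and all real polynomials $\varphi$.
\begin{itemize}
\item[(R1)] For some $y$, the score $x\mapsto\partial_xh_y(x,\theta)$ is not a
rational function.
\item[(R2)] If $h_y(\varphi(x),\theta')-h_y(x,\theta)$ is a polynomial in $x$ for
every $y$, then $\varphi(x)=x$ and $\theta'=\theta$.
\item[(R3)] If
$\varphi(x)\partial_xh_y(x,\theta)+\vartheta\cdot\partial_\theta h_y(x,\theta)$ is
a polynomial in $x$ for every $y$, then $\varphi=0$ and $\vartheta=0$.
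\end{itemize}
\end{definition}

Condition (R2) cannot be dropped. If the differences in it are polynomials $q_y$,
then the model $(A,\theta)$ with $B^y=q_y(A)$ and the model $(\varphi(A),\theta')$
with $B^y=0$ generate data with the same law.

\begin{proposition}\label{prop:links}
The ordered probit is rigid for every $K\ge2$. The ordered logit is rigid for
every $K\ge3$.
\end{proposition}

Our main bound says that a rigid link leaves selection no other way to conceal an
error.

\begin{theorem}[Selection-independent error bound]\label{thm:stable}
Let Assumption~\ref{as:rating} hold with a rigid link, and fix an integer $t\ge1$
and a number $\Lambda\ge1$. For $n^{-1/2}\le\rho\le\tau$, there is a random
variable $V$, depending only on the taste factors, such that
\[
\E V\le C(\rho/\tau)^c
\]
and the following holds. For every $\theta'\in\Theta$ and all matrices
$A',S^1,\dots,S^K$ such that $A'-A$ and the $S^y$ have rank at most $t$, at most a
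fraction $V$ of the pairs $(u,i)$ satisfy both
\[
\max_y\big|h_y(A'_{ui},\theta')-h_y(A_{ui},\theta)-S^y_{ui}\big|\le\rho
\quad\text{and}\quad
\tau\le|A'_{ui}-A_{ui}|+|\theta'-\theta|\le\Lambda .
\]
\end{theorem}

Here $(A',\theta')$ is a competing rating model and $S^y$ is the difference
between two log-propensities. The first inequality says that the competitor
explains the log at $(u,i)$. The second says that it is wrong there. The bound
depends only on the ratio $\rho/\tau$, so the rate at which $Q$ is estimated
transfers to $F$ on most pairs.

The proof, in Appendix~\ref{app:proofs}, has three steps: (i) a competitor whose
factors are analytic functions of the true factors must be correct; (ii) a rank
argument reduces arbitrary competitors on a generic submatrix of constant size to
that case; (iii) every dense set of pairs contains many such submatrices.

\subsection{Algorithm}
A \emph{candidate} assigns values to the global parameters $(\mu,\theta,\bw)$, the
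user parameters $(a_u,\bx_u)$, and the item parameters $(b_i,\bz_i)$. Each value
is taken from a fixed $(1/d)$-net, of size $d^{O(1)}$, of its range. A candidate
determines $F'$, $P'=pe^{g}$ and $Q'=F'e^{g}$. We first consider the candidate
that minimizes
\begin{equation}\label{eq:ls}
\sum_{u,i}|X_{ui}-pQ'_{ui}|^2 ,
\end{equation}
and denote its arrays by $\widehat F,\widehat P,\widehat Q$. The sum includes the
unobserved pairs. From now on, probabilities are over the taste factors, the data,
any randomness of the algorithm, and an independent uniformly random pair $(U,I)$.

\begin{theorem}[Learning without MCAR data]\label{thm:ls}
Let Assumptions~\ref{as:rating} and~\ref{as:selection} hold with a rigid link, and
put $\eta^2=(\log d)/d+\delta_0^2$. The minimizer of \eqref{eq:ls} satisfies, for
every $T\ge1$,
\[
\Pr\Big(|\widehat F_{UI}-F_{UI}|
+\max_y\big|\widehat P_{UI}(y)/P_{UI}(y)-1\big|\ge T\eta\Big)\le CT^{-c}.
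\]
Consequently, if $\widehat{\mathcal L}$ is $\mathcal L_{ideal}$ with $\widehat F$
in place of $F$, then
\[
\E\|\widehat F-F\|^2
+\E\sup_{\widehat R}\big|\widehat{\mathcal L}(\widehat R)
-\mathcal L_{ideal}(\widehat R)\big|\le C\eta^c .
\]
\end{theorem}

The supremum is over all predictions. Thus, when $\delta_0=0$, the ideal loss has
a uniformly consistent estimator that uses only the MNAR log.

Exact minimization of \eqref{eq:ls} may be expensive. Theorem~\ref{thm:stable}
needs a good fit only on most pairs, and Algorithm~\ref{alg} finds one
efficiently.

\begin{algorithm}[ht]
\caption{Anchored Fitting}\label{alg}
\begin{algorithmic}[1]
\REQUIRE data $X$, sampling rate $p$, tolerance $\varepsilon\in(0,1)$
\STATE Set $k=\lceil(\log d)^{r+s+1}\rceil$ and
$\rho_0=\varepsilon^{-1}\sqrt{k/d}$.
\STATE For each $y$, let $\widetilde Q(y)$ be a best rank-$k$ approximation of the
matrix $X(y)/p$. Say that a candidate \emph{violates} $(u,i)$ if
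$|Q'_{ui}-\widetilde Q_{ui}|>\rho_0$.
\STATE Draw $\lceil\varepsilon^{-2}\rceil$ anchor users uniformly with
replacement.
\FOR{each assignment of net values to the global parameters and the anchors}
\STATE Give each item the net value with the fewest violations among the anchors.
\STATE Give each user the net value with the fewest violations among all items.
\ENDFOR
\STATE Return the candidate with the fewest violations among those constructed.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polynomial time]\label{thm:poly}
In the setting of Theorem~\ref{thm:ls}, suppose that each $g_y$ is a single
polynomial (as for low-rank selection), that $\delta_0=0$, and that $d\ge\log m$.
Algorithm~\ref{alg} uses $d^{O(1/\varepsilon^2)}\operatorname{poly}(m)$ arithmetic
operations and evaluations of $f$ and $\exp$, besides $K$ singular value
decompositions. Its output satisfies
\[
\Pr\Big(|\widehat F_{UI}-F_{UI}|^2
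>C\varepsilon^{-C}(\log d)^{r+s+1}/d\Big)\le C\varepsilon .
\]
\end{theorem}

\section{Lower Bounds and Discussion}
We now examine what cannot be improved.

\begin{proposition}\label{prop:lower}
Let $\mu=0$, let the taste factors be uniform on $[-1,1]^r$, and let $p$ be below
a small constant. Parts (a)--(c) hold for every estimator $\widehat F$.
\begin{itemize}
\item[(a)] For either ordered link and the known mechanism $B=0$,
$\Pr(|\widehat F_{UI}-F_{UI}|\ge c\,d^{-1/2})\ge c$.
\item[(b)] For either ordered link and each fixed integer $j\ge0$, there are
bounded $B^y$ of rank at most $\binom{j+r}{r}$ for which
$\Pr(|\widehat F_{UI}-F_{UI}|\ge c)\ge c\,d^{-r/(2j+2)}$.
\item[(c)] For the logit link with $K=2$, suppose that the learner also sees each
rating independently with probability $d_0/n\le1/2$. There are bounded $B^y$ of
rank at most $r$ for which $\Pr(|\widehat F_{UI}-F_{UI}|\ge c)\ge c\,4^{-d_0}$,
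however large $d$ is.
\item[(d)] For unrounded ratings $R_{ui}\sim N(A_{ui},1)$, there are $B^y\le0$,
$y\in\R$, of rank at most $\binom{r+2}{2}$ under which the law of the data does
not depend on $A$.
\end{itemize}
\end{proposition}

\paragraph{RQ1. How much do unknown propensities cost?}
On a typical pair, part (a) shows that they cost at most a constant times
$\log d$ in squared error when $\delta_0=0$. The larger cost is in the tail. By
part (b), selection of high rank can disguise a small community of similar users.
The exponent $c$ in Theorem~\ref{thm:ls} must therefore tend to zero as the
selection rank grows with $r$ fixed.

\paragraph{RQ2. Does the rating model matter?}
Binary probit and binary logit are often treated as interchangeable. Here the
first needs no MCAR data, whereas by part (c) the second needs an unbounded number
of MCAR ratings per user for consistency. Part (d) shows that selection can erase
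all information from unrounded Gaussian ratings. Rounding helps because, in our
model, selection responds to the noise only through the rounded rating.

\section{Conclusion}
For matrix factorization with a rigid link and random taste factors,
rating-dependent selection can be removed without MCAR data. The log-propensities
must be bounded and piecewise polynomial in latent embeddings, but they need not
be simpler than the tastes or independent of them.

The result has two main limitations. It relies on the form of the link, and
identification of this kind can be sensitive to misspecification \cite{hastie}.
Its constants also come from a {\L}ojasiewicz inequality, so we make no claim
about practical sample sizes and report no experiments. Explicit constants and the
exact tail exponent remain open.

\appendix
\section{Omitted Proofs}\label{app:proofs}
We use the following standard facts \cite{bm,vdd}. Here ``subanalytic'' means
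globally subanalytic, that is, definable in the o-minimal structure
$\R_{\mathrm{an}}$. This class contains the semialgebraic sets and the graphs of
analytic functions restricted to compact semialgebraic subsets of their domains.
It is closed under Boolean operations and projections.
\begin{itemize}
\item[(S1)] If a projection of a subanalytic set contains a nonempty open set, then
it has an analytic section over some nonempty open set.
\item[(S2)] ({\L}ojasiewicz) If $\Psi_1,\Psi_2$ are continuous subanalytic
functions on a compact subanalytic set, and $\Psi_1=0$ implies $\Psi_2=0$, then
$|\Psi_2|\le C|\Psi_1|^c$.
\item[(S3)] If a compact subanalytic set has empty interior, then its
$\delta$-neighborhood has volume at most $C\delta$ for $\delta\le1$. Indeed, by
the uniformization theorem, the set is an analytic image of a compact manifold of
lower dimension.
\item[(S4)] A subanalytic family of sets has finite VC dimension \cite{laskowski}.
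\end{itemize}

\subsection{Kernels of Finite Rank}
On a product of two open boxes in $\R^r$, let $\cR$ be the set of finite sums
$\sum_j\alpha_j(a)\beta_j(b)$ with $\alpha_j,\beta_j$ real analytic. It is a ring,
and it is closed under partial derivatives. In this subsection and the next, $A$
is the function $\mu+\ip ab\in\cR$.

\begin{lemma}\label{lem:kernel}
Let $\gamma$ be real analytic on an open interval containing the range of $A$.
\begin{itemize}
\item[(i)] If $D\gamma(A)\in\cR$ for some nonzero $D\in\cR$, then $\gamma$ is
rational.
\item[(ii)] If $\gamma(A)\in\cR$, then $\gamma$ is a polynomial.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $W=D\gamma(A)$. Choose $(a_0,b_0)$ with $D(a_0,b_0)\ne0$. Since $r\ge2$,
there is a unit vector $v\perp b_0$. Let $\sigma_0=\ip{a_0}v$, and restrict to
\[
a=a_0+(\sigma-\sigma_0)v,\qquad b=b_0+\nu v ,
\]
for $\sigma$ near $\sigma_0$ and $\nu$ near $0$. Then $A=x_0+\sigma\nu$, where
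$x_0=A(a_0,b_0)$. Expand
\[
\gamma(x_0+x)=\sum_j\gamma_jx^j,\qquad D=\sum_kD_k(\sigma)\nu^k,\qquad
W=\sum_kW_k(\sigma)\nu^k .
\]
Because $D,W\in\cR$, all the $D_k$ and $W_k$ lie in one finite-dimensional real
vector space $\mathcal V$ of analytic functions. Moreover $D_0\neq0$, and
\begin{equation}\label{eq:coef}
\sum_{j\le k}\gamma_j\sigma^jD_{k-j}=W_k\qquad(k\ge0).
\end{equation}

The meromorphic functions of $\sigma$ form a vector space over the field
$\R(\sigma)$. Choose an $\R(\sigma)$-linear functional $\pi$ on the span of
$\mathcal V$ with $\pi(D_0)\ne0$. After multiplying $\pi$ by a common denominator,
we may assume that $\pi(\mathcal V)$ consists of polynomials of degree at most
some $L$. Applying $\pi$ to \eqref{eq:coef} gives the identity of formal power
series
\[
\Big(\sum_j\gamma_j(\sigma\nu)^j\Big)\widetilde D=\widetilde W,\qquad
\widetilde D=\sum_k\pi(D_k)\nu^k\ne0,\quad
\widetilde W=\sum_k\pi(W_k)\nu^k .
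\]

Give the monomial $\sigma^l\nu^k$ the weight $k-l$. Multiplication by a series in
$\sigma\nu$ preserves weights. The parts of $\widetilde D$ and $\widetilde W$ of
weight $w$ have the forms $\nu^wq_1(\sigma\nu)$ and $\nu^wq_2(\sigma\nu)$, where
$q_1,q_2$ are polynomials of degree at most $L$. Choose $w$ with $q_1\ne0$. Then
$\gamma(x_0+x)q_1(x)=q_2(x)$ near $0$, and hence on the whole interval.

(ii) Take $D=1$. Then $\widetilde D=\pi(1)$ does not involve $\nu$, so $q_1$ is a
monomial. A power series whose product with a monomial is a polynomial is itself a
polynomial.
\end{proof}

\subsection{Analytic Competitors}
We rescale the difference between two models, so that small and large errors can
be treated together. Call $\kappa=(\mu,\theta,\vartheta,\lambda)$
\emph{admissible} if $|\mu|\le M$, $|\vartheta|\le2$, $0\le\lambda\le\Lambda$, and
both $\theta$ and $\theta+\lambda\vartheta$ lie in $\Theta$. The admissible set is
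compact and semialgebraic. Define
\[
H_y(x,e;\kappa)=\int_0^1\big(e\,\partial_xh_y+\vartheta\cdot\partial_\theta h_y\big)
(x+v\lambda e,\theta+v\lambda\vartheta)\,dv .
\]
This function is analytic near every point with $\kappa$ admissible. For
$\lambda>0$ it equals
$[h_y(x+\lambda e,\theta+\lambda\vartheta)-h_y(x,\theta)]/\lambda$. For
$\lambda=0$ it equals
$e\,\partial_xh_y(x,\theta)+\vartheta\cdot\partial_\theta h_y(x,\theta)$. In both
cases,
\begin{equation}\label{eq:score}
\partial_eH_y-\lambda\,\partial_xH_y=\partial_xh_y(x,\theta).
\end{equation}

\begin{lemma}\label{lem:analytic}
Let the link be rigid and let $\kappa$ be admissible. If $E\in\cR$ and
$H_y(A,E;\kappa)\in\cR$ for every $y$, then $E=0$ and $\vartheta=0$.
\end{lemma}
\begin{proof}
Suppose that some $2\times2$ minor $D$ of the Jacobian of $(A,E)$ with respect to
$(a,b)$ is not identically zero. Then $D\in\cR$. Differentiate $H_y(A,E;\kappa)$
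in the two coordinates of this minor. Cramer's rule shows that
$D\,\partial_xH_y(A,E;\kappa)$ and $D\,\partial_eH_y(A,E;\kappa)$ belong to $\cR$.
By \eqref{eq:score}, so does $D\,\partial_xh_y(A,\theta)$.
Lemma~\ref{lem:kernel}(i) then makes every score rational, contrary to (R1).

Thus all these minors vanish. Near a point where $\nabla A\ne0$, take $A$ as one
of the local coordinates. Then $E$ does not depend on the others, so
$E=\varphi(A)$ on a smaller product of boxes, with $\varphi$ analytic. By
Lemma~\ref{lem:kernel}(ii), $\varphi$ is a polynomial. The same lemma shows that
$H_y(x,\varphi(x);\kappa)$ is a polynomial in $x$ for each $y$.

If $\lambda>0$, apply (R2) to the polynomial $x+\lambda\varphi(x)$ and to
$\theta'=\theta+\lambda\vartheta$. If $\lambda=0$, apply (R3). In either case
$\varphi=0$ and $\vartheta=0$. Hence $E$ vanishes on an open set, and therefore
everywhere.
\end{proof}

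\subsection{Arbitrary Competitors on a Finite Submatrix}
Let $N_0$ be the number of coordinates of $\kappa$, and put
\[
N_1=r+(K+1)t,\qquad N=N_0+N_1(N_1+1)+1 .
\]
For $0\le\delta\le1$, call a tuple
$\omega=(a_1,\dots,a_N,b_1,\dots,b_N)\in[-1,1]^{2Nr}$ \emph{$\delta$-bad} if there
are an admissible $\kappa$ and $N\times N$ matrices $E,S^1,\dots,S^K$ of rank at
most $t$ such that, for all $u,i,y$,
\begin{equation}\label{eq:bad}
1\le|E_{ui}|+|\vartheta|\le2,\qquad
\big|H_y(\mu+\ip{a_u}{b_i},E_{ui};\kappa)-S^y_{ui}\big|\le\delta .
\end{equation}

\begin{lemma}\label{lem:finite}
For a rigid link, the set of $\delta$-bad tuples has volume at most $C\delta^c$.
\end{lemma}
\begin{proof}
\emph{Step 1: a compact parameter space.}
All matrices in \eqref{eq:bad} have entries bounded by a constant. By the singular
value decomposition, each factors through $\R^t$ with factor entries bounded by a
constant $M'$. Collect the factors belonging to row $u$ in
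$\alpha_u\in[-M',M']^{(K+1)t}$, and those belonging to column $i$ in $\beta_i$.
Each of $E_{ui},S^y_{ui}$ is then a fixed bilinear function of
$(\alpha_u,\beta_i)$. Put $\xi_u=(a_u,\alpha_u)$ and $\zeta_i=(b_i,\beta_i)$, both
in $\R^{N_1}$.

Let $\mathcal K$ be the compact semialgebraic set of all such
$(\kappa,\xi_1,\dots,\xi_N,\zeta_1,\dots,\zeta_N)$ that satisfy the first
condition in \eqref{eq:bad}. Let $\Psi$ on $\mathcal K$ be the maximum over
$u,i,y$ of the left side of the second condition. The set $Z$ of $0$-bad tuples is
a projection of $\{\Psi=0\}$, so it is compact and subanalytic. Steps 2 and 3 show
that it has empty interior.

\emph{Step 2: making one row and one column independent.}
Suppose that $Z$ has an interior point. By (S1), on some connected open set of
tuples $\omega$, there are analytic maps
$\kappa(\omega),\xi_u(\omega),\zeta_i(\omega)$ that solve \eqref{eq:bad} with
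$\delta=0$. Choose a point $\omega_0$ near which every subfamily of the finitely
many maps $\kappa,\xi_u,\zeta_i,a_u,b_i$ has a differential of constant rank. Such
a point exists because each subfamily has maximal rank on a dense open set.

For a subfamily $\cP$, let $\mathcal T(\cP)$ be the span of the differentials of
its coordinates at $\omega_0$. Write
\[
\rk(\mathcal S\mid\cP)=\dim\big(\mathcal T(\mathcal S)+\mathcal T(\cP)\big)
-\dim\mathcal T(\cP).
\]
Call row $u$ \emph{free} over $\cP$ if $\rk(a_u\mid\cP)=r$, that is, if
$\mathcal T(a_u)\cap\mathcal T(\cP)=0$. Define free columns in the same way. The
spaces $\mathcal T(a_u)$ are linearly independent, so at most
$\dim\mathcal T(\cP)$ rows are not free. The same holds for columns.

Put $\cP_0=\{\kappa\}$. For $j=1,\dots,N_1+1$, choose a column $i_j$ that is free
over $\cP_{j-1}$, and put $\cP_j=\cP_{j-1}\cup\{\zeta_{i_j}\}$. Then choose a row
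$u$ that is free over $\cP_{N_1+1}$, and hence over every $\cP_j$. All these
choices are possible because $\dim\mathcal T(\cP_j)<N$.

The $N_1+2$ integers $\rk(\xi_u\mid\cP_j)$, $0\le j\le N_1+1$, are nonincreasing
and lie in $[0,N_1]$. Two consecutive ones, say at $j-1$ and $j$, are therefore
equal. With $\cP=\cP_{j-1}$ and $i=i_j$, this gives
\begin{equation}\label{eq:indep}
\rk(\xi_u,\zeta_i\mid\cP)=\rk(\xi_u\mid\cP)+\rk(\zeta_i\mid\cP),
\end{equation}
and both $u$ and $i$ are free over $\cP$.

\emph{Step 3: producing an analytic competitor.}
By the constant rank theorem, the level set $\mathcal M$ of $\cP$ through
$\omega_0$ is locally an analytic manifold. On it, $\kappa$ is constant, and each
subfamily $\mathcal S$ has constant rank $\rk(\mathcal S\mid\cP)$. The local
images $\mathcal X=\xi_u(\mathcal M)$ and $\mathcal Y=\zeta_i(\mathcal M)$ are
therefore analytic manifolds. By \eqref{eq:indep}, the map
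$(\xi_u,\zeta_i):\mathcal M\to\mathcal X\times\mathcal Y$ is a submersion. Hence
the conditions \eqref{eq:bad} for the entry $(u,i)$, with $\delta=0$, hold on a
whole neighborhood of the base point in $\mathcal X\times\mathcal Y$.

Since $u$ is free, the projection $(a,\alpha)\mapsto a$ is a submersion on
$\mathcal X$. It thus has a local analytic section $a\mapsto(a,\alpha(a))$ through
the base point. Likewise $\mathcal Y$ has a section $b\mapsto(b,\beta(b))$.
Substituting these sections gives functions $E,S^y\in\cR$ on a product of boxes,
with $H_y(A,E;\kappa)=S^y$ and $|E|+|\vartheta|\ge1$. This contradicts
Lemma~\ref{lem:analytic}.

\emph{Step 4: the volume bound.}
If $Z$ is empty, then $\Psi$ is bounded below by a positive constant on
$\mathcal K$, and the claim is immediate. Otherwise (S2) gives
$\operatorname{dist}(\omega,Z)\le C\Psi^c$ on $\mathcal K$. Every $\delta$-bad
tuple is thus within $C\delta^c$ of $Z$, and (S3) finishes the proof.
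\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}
\begin{proof}
Consider a scale $\lambda=2^j\tau\le\Lambda$ with $j\ge0$, and put
$\delta=\rho/\lambda\le1$. Draw $N$ users and $N$ items uniformly with
replacement. Let $V_j$ be the conditional probability, given all taste factors,
that the sampled factors form a $\delta$-bad tuple.

Some index is repeated with probability at most $N^2/n$. For distinct indices, the
factors have joint density at most $M^{2N}$. Also
$1/n\le\rho^2\le\Lambda^2\delta^2$. Lemma~\ref{lem:finite} therefore gives
$\E V_j\le C\delta^c$.

Now take any competitor as in the theorem. Let $\mathcal G$ be the set of pairs
that satisfy the first inequality of the theorem and have
$|A'_{ui}-A_{ui}|+|\theta'-\theta|\in[\lambda,2\lambda)$. Let $q$ be the density
of $\mathcal G$, and $q_u$ its density in row $u$. By Jensen's inequality, applied
twice, all $N^2$ sampled pairs lie in $\mathcal G$ with probability at least
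$(\frac1m\sum_uq_u^N)^N\ge q^{N^2}$.

When they do, the sampled submatrices of $(A'-A)/\lambda$ and $S^y/\lambda$,
together with $\vartheta=(\theta'-\theta)/\lambda$, satisfy \eqref{eq:bad}. Hence
$q\le V_j^{1/N^2}$. The variable $V=\sum_jV_j^{1/N^2}$ thus bounds the required
fraction for every competitor. By Jensen's inequality,
\[
\E V\le C\sum_{j\ge0}\big(2^{-j}\rho/\tau\big)^{c/N^2}
\le C(\rho/\tau)^{c/N^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ls}}
\begin{proof}
\emph{Estimating $Q$.} Condition on the latent parameters. The entries of $Q$, and
of every candidate $Q'$, lie in $[1/\Gamma,\Gamma]$ for a constant $\Gamma$. The
number $J$ of candidates satisfies $\log(2J)\le Cm\log d$. Each $g_y$ is
Lipschitz, since along any segment it is continuous and has finitely many pieces,
drawn from a fixed list of polynomials. Rounding the true parameters therefore
gives a candidate $Q^*$ with $\|Q^*-Q\|\le C(1/d+\delta_0)$.

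For a candidate, put $\Delta=Q'-Q$ and $Y_{ui}=\ip{X_{ui}-pQ_{ui}}{\Delta_{ui}}$.
These variables are independent and centered, with $|Y_{ui}|\le2\Gamma$ and
variance at most $p\Gamma|\Delta_{ui}|^2$. Let $v=1/(4\Gamma)$. The inequality
$e^x\le1+x+x^2$, valid for $|x|\le1$, gives
$\E e^{\pm vY_{ui}}\le\exp(vp|\Delta_{ui}|^2/4)$. Summing exponential moments over
the candidates and both signs, we obtain
\[
\E\Xi\le4\Gamma\log(2J),\qquad\text{where}\quad
\Xi:=\max_{Q'}\Big(\Big|\sum Y_{ui}\Big|-\frac p4\sum|\Delta_{ui}|^2\Big).
\]
The minimizer of \eqref{eq:ls} also minimizes
$p\sum|\Delta_{ui}|^2-2\sum Y_{ui}$. This quantity lies between
$\frac p2\sum|\Delta_{ui}|^2-2\Xi$ and $\frac{3p}2\sum|\Delta_{ui}|^2+2\Xi$.
Comparing $\widehat Q$ with $Q^*$, and using $pmn=md$, gives
\begin{equation}\label{eq:Q}
\E\|\widehat Q-Q\|^2\le3\|Q^*-Q\|^2+\frac{8\,\E\Xi}{md}\le C\eta^2 .
\end{equation}

\emph{Passing from $Q$ to $F$.} Put
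$S^y_{ui}=g_y(\bx_u,\bz_i,\bw)-g_y(\widehat\bx_u,\widehat\bz_i,\widehat\bw)$.
Taking logarithms of $\widehat Q$ and $Q$ gives
\begin{equation}\label{eq:res}
\max_y\big|h_y(\widehat A_{ui},\widehat\theta)-h_y(A_{ui},\theta)-S^y_{ui}\big|
\le\Gamma|\widehat Q_{ui}-Q_{ui}|+\delta_0 .
\end{equation}
Let $\rho=\sqrt T\eta$, so that $\rho\ge n^{-1/2}$. By \eqref{eq:Q} and Markov's
inequality, the left side of \eqref{eq:res} exceeds $\rho$ on an expected fraction
at most $C/T$ of the pairs.

Split the pairs into a constant number of classes according to the polynomial
pieces used in the $2K$ evaluations of $g$. A polynomial in $(\bx_u,\bz_i)$
defines a matrix whose rank is at most its number of monomials. On each class,
every $S^y$ therefore agrees with a matrix of rank at most a constant $t\ge2r+1$.
The matrix $\widehat A-A$ also has rank at most $t$.

The error $e_{ui}=|\widehat A_{ui}-A_{ui}|+|\widehat\theta-\theta|$ is at most a
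constant $\Lambda$, and $|\widehat F_{ui}-F_{ui}|\le Le_{ui}$ for a constant $L$.
For $T\ge L^2$, apply Theorem~\ref{thm:stable} to each class with $\tau=T\eta/L$.
This gives
\[
\Pr\big(|\widehat F_{UI}-F_{UI}|\ge T\eta\big)\le C/T+CT^{-c/2}.
\]
Smaller values of $T$ are covered by enlarging $C$.

Since $P=pQ/F$ and $\widehat P=p\widehat Q/\widehat F$, we have
$|\widehat P_{ui}(y)/P_{ui}(y)-1|\le
C(|\widehat Q_{ui}-Q_{ui}|+|\widehat F_{ui}-F_{ui}|)$. Together with \eqref{eq:Q},
this proves the first claim.

For the second, take $c\le1/2$ and integrate the tail bound over $[0,2]$ to get
$\E|\widehat F_{UI}-F_{UI}|\le C\eta^c$. Both terms in the second claim are at
most a constant times this expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}
\begin{proof}
The operation count follows from the sizes of the nets. For the error bound we may
assume that $d$ exceeds any given constant. Condition on the latent parameters.

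\emph{The spectral step.} The entry $Q_{ui}(y)$ is an analytic function of
$(a_u,\bx_u)$. It extends boundedly to a complex neighborhood of their box,
uniformly in the other parameters. Its Chebyshev expansion converges
geometrically, so truncation at degree $C\log d$ in each variable has error at
most $1/d$. Thus $Q(y)$ is entrywise within $1/d$ of a matrix $Q^0$ of rank at
most $k$.

The matrix $\widetilde Q(y)-Q^0$ has rank at most $2k$ and operator norm at most
$2\|X(y)/p-Q^0\|_{op}$. Hence
\[
\|\widetilde Q(y)-Q^0\|_F^2
\le8k\big(\|X(y)/p-Q(y)\|_{op}+\sqrt{mn}/d\big)^2 .
\]
An $m\times n$ matrix with $n\le m$, whose entries are independent, centered,
bounded by $1$, and of variance at most $v$, has expected squared operator norm at
most $C(vm+\log m)$ \cite[Corollary 3.12 and Remark 3.13]{bvh}. Since
$pm\ge d\ge\log m$, we get $\E\|X(y)/p-Q(y)\|_{op}^2\le Cmn/d$. Therefore
$\E\|\widetilde Q-Q\|^2\le Ck/d$.

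By Markov's inequality, the pairs with $|\widetilde Q_{ui}-Q_{ui}|>\rho_0$ have
expected density at most $C\varepsilon^2$. So do the pairs violated by the rounded
true parameters.

\emph{The anchors.} Consider the iteration in which the global parameters and the
anchors receive their rounded true values. Fix an item $i$, and represent each
user by her rounded true parameter together with $\widetilde Q_{ui}$. Each
possible item parameter defines a violation set in this space. These sets, also
indexed by the global parameters and $\rho_0$, form a subanalytic family.

By (S4) and the VC inequality, the violation frequencies among the anchors and
among all users differ by at most $C\varepsilon$ in expectation, uniformly over
item parameters. The chosen item parameters, combined with the rounded true user
parameters, thus violate an expected fraction at most $C\varepsilon$ of the pairs.
Reoptimizing the users and taking the best iteration cannot increase this
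fraction.

It follows that $|\widehat Q_{ui}-Q_{ui}|\le2\rho_0$ outside an expected fraction
$C\varepsilon$ of the pairs. Now use \eqref{eq:res} and Theorem~\ref{thm:stable},
with $\rho=2\Gamma\rho_0$ and $\tau=\rho\varepsilon^{-1/c}$. Outside a further
expected fraction $C\varepsilon$, they give
$|\widehat F_{ui}-F_{ui}|\le L\tau$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:links}}
\begin{proof}
\emph{(R1).} For both links, $\partial_xh_1=-G'(-x)/G(-x)$ is nonzero and decays
faster than every power as $x\to-\infty$. It is therefore not rational.

\emph{(R2), probit.} Let $q_y$ be the polynomials in (R2). The polynomial
$\varphi$ is not constant, because $h_1$ is not a polynomial. As $x\to-\infty$, we
have $h_1(x)=\log\Phi(-x)\to0$. Suppose that $\varphi(x)\to+\infty$. The Gaussian
tail estimate then gives $q_1+\varphi^2/2=-\log\varphi+O(1)$, which is impossible
for a polynomial. So $\varphi(x)\to-\infty$, and $q_1(x)\to0$. This forces $q_1=0$
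and $\varphi(x)=x$.

Now let $2\le y\le K-1$, and suppose inductively that
$\theta'_{y-1}=\theta_{y-1}$. As $x\to-\infty$, both $f_y(x,\theta)$ and
$f_y(x,\theta')$ are asymptotic to $\Phi(x-\theta_{y-1})$. Hence $q_y=0$, and so
$\theta'_y=\theta_y$.

\emph{(R2), logit.} Put $\chi(x)=\log(1+e^x)$, and write $\equiv$ for equality up
to a polynomial. We first show that if $\psi$ is a polynomial and
$\chi(\psi(x))\equiv\chi(x-x_0)$, then $\psi(x)=\pm(x-x_0)$. The polynomial $\psi$
is not constant, and $\chi(-\psi)=\chi(\psi)-\psi$. After a change of sign we may
assume that $\psi\to-\infty$ as $x\to-\infty$. The polynomial
$\chi(\psi(x))-\chi(x-x_0)$ then tends to zero, so it vanishes, and
$\psi(x)=x-x_0$.

We have $h_1=-\chi(x)$ and $h_y\equiv-\chi(x-\theta_y)-\chi(x-\theta_{y-1})$ for
$2\le y\le K-1$. By induction, the hypothesis of (R2) gives
$\chi(\varphi(x)-\theta'_y)\equiv\chi(x-\theta_y)$ for all $y\le K-1$. Hence
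$\varphi(x)=\pm x$ and $\theta'_y=\pm\theta_y$, with one common sign. Since
$K\ge3$ and $\theta_2,\theta'_2>0$, the sign is positive.

\emph{(R3).} Let $q_y$ be the polynomials in (R3). Differentiating $\sum_yf_y=1$
gives $\sum_yq_yf_y=0$. The functions
$G(\theta_1-x),\dots,G(\theta_{K-1}-x),1$ are linearly independent over the
polynomials. For the probit, each is exponentially smaller than the next as
$x\to+\infty$. For the logit, $G(\theta_y-x)$ has infinitely many poles on the
line $\operatorname{Re}x=\theta_y$, where the other functions have none.

The $f_y$ are an invertible constant linear transformation of these functions, so
every $q_y$ is zero. Summing $q_yf_y$ over $y\le j$ now gives
$(\vartheta_j-\varphi(x))G'(\theta_j-x)=0$ for $1\le j\le K-1$, where
$\vartheta_1:=0$. Thus $\varphi=0$ and $\vartheta=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
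In (a)--(c), reveal $\theta$ and all item factors to the learner. Row $u$ of $B$
will depend only on $a_u$ and the item factors, so the other rows carry no
information about $a_u$. Take $p$ small enough that $P\le1/2$. We consider only
items whose first coordinate satisfies $|b_{i1}|\ge1/2$, an event of probability
$1/2$.

Suppose that two values of $a_u$ give values of $\log Q$ that differ by at most
$\delta$ throughout the row. The squared Hellinger distance between the two laws
of the row is then at most $Cd\delta^2$. For $\delta\le cd^{-1/2}$, their total
variation distance is at most $1/2$.

Suppose further that this holds for $a$ and $a^*$ for every $a$ in a set
$\mathcal A$, where $a\mapsto a^*$ is an isometry from $\mathcal A$ into the cube.
Suppose also that the two values of $F_{ui}$ are always at least $2\gamma$ apart.
By Le Cam's two-point bound, the probabilities of an error of at least $\gamma$
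under $a$ and under $a^*$ sum to at least $1/2$. Integrating over $\mathcal A$
gives
\begin{equation}\label{eq:lecam}
\Pr\big(|\widehat F_{ui}-F_{ui}|\ge\gamma\big)
\ge2^{-r-2}\operatorname{vol}(\mathcal A).
\end{equation}
For the separation, we use that $|\partial_xf_1|$ is bounded below on compact
intervals.

(a) Apply \eqref{eq:lecam} with $\mathcal A=[-\frac12,\frac12]^r$ and
$a^*=a+(cd^{-1/2},0,\dots,0)$.

(b) Let $v=(\frac12,0,\dots,0)$ and $\mathcal A=[0,\epsilon]^r$, where
$\epsilon=cd^{-1/(2j+2)}\le1/4$. Let $T_y(a,b)$ be the Taylor polynomial in $a$,
of degree $j$ at $0$, of $h_y(\ip ab,\theta)-h_y(\ip{a+v}b,\theta)$. Put
$B^y_{ui}=T_y(a_u-v,b_i)$ if $a_u\in\mathcal A+v$, and $B^y_{ui}=0$ otherwise.
This matrix is bounded and has rank at most $\binom{j+r}r$. For $a\in\mathcal A$
and $a^*=a+v$, the values of $\log Q$ differ by at most $C\epsilon^{j+1}$. The
values of $F_{ui}$ differ by a constant. Apply \eqref{eq:lecam}.

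(c) Put $B^1=A/2$ and $B^2=-A/2$. Both entries of $Q_{ui}$ equal
$1/(2\cosh(A_{ui}/2))$, which is unchanged by $a_u\mapsto-a_u$. With probability
$(1-d_0/n)^n\ge4^{-d_0}$, independently of everything else, user $u$ has no MCAR
rating. On that event, apply \eqref{eq:lecam} with $a^*=-a$ and
$\mathcal A=\{a\in[-1,1]^r:|\ip a{b_i}|\ge1/4\}$. This set has at least half the
volume of the cube.

(d) Put $B^y=-(y+A)^2/2+A^2-r^2$ entrywise. This is nonpositive because
$|A_{ui}|\le r$. It is quadratic in $a_u$, so its rank is at most $\binom{r+2}2$.
The rating $y$ is reported with density
\[
(2\pi)^{-1/2}e^{-(y-A_{ui})^2/2}\,p\,e^{B^y_{ui}}=(2\pi)^{-1/2}p\,e^{-y^2-r^2},
\]
which does not depend on $A_{ui}$.
\end{proof}

\section{Related Work}

\paragraph{Identification under Nonignorable Missingness.}
A common route to identification is an observed variable that predicts the outcome
but not the response \cite{wsk,jin}. Another is to exclude self-censoring given
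latent variables \cite{xie}. Identification from distributional form goes back at
least to Heckman \cite{heckman}; see \cite{miao} for normal and normal-mixture
outcomes. For the probit, the score in (R1) is, up to sign, the inverse Mills
ratio whose nonlinearity Heckman's method uses. The separation of a product of two
link functions also arises for presence-only data, where Hastie and Fithian
\cite{hastie} explain its fragility. These functional-form results concern
finitely many parameters and observed covariates. In our setting every covariate
is latent, and the number of parameters grows with $m+n$.

\paragraph{Techniques.}
Step 2 of Lemma~\ref{lem:finite} adapts the conditioning (``pinning'') argument of
\cite{montanari,rt}, with rank in place of entropy. Passing from many coincidences
on a grid to a functional equation is in the spirit of Elekes and R\'onyai
\cite{er}. The count of complete submatrices in Theorem~\ref{thm:stable} is the
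K\H{o}v\'ari--S\'os--Tur\'an argument \cite{kst}, and \eqref{eq:Q} is the usual
finite-class analysis of least squares. Algorithm~\ref{alg} combines spectral
estimation of analytic kernels \cite{xu} with the exhaustive sampling of
\cite{akk}.

\end{document}
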